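# LateCheck: Optimal Per-Ranker Load in Large-Scale Online Ranker Evaluation

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Online ranker evaluation is usually modeled as a $K$-armed dueling bandit problem and judged by regret, which adds up the harm done by all suboptimal rankers. We ask how many users must be shown any *one* suboptimal ranker, a quantity we call its *load*. MergeRUCB keeps the load polylogarithmic in $K$ by assuming that at most a third of the rankers are uninformative. This assumption is now known to be unnecessary for low regret. We show that low load requires an assumption of this kind, and we determine the price of dropping it.

If we assume only a Condorcet winner, with unknown smallest margin $\Delta$, the optimal load is $\sqrt K/\Delta^2$ times the usual confidence factor. Regret linear in $K$ forces load linear in $K$. In between, a factor $a\le\sqrt K$ of extra regret buys a factor $a$ in load, and no more. Our algorithm, *lateCheck*, attains this trade-off up to constants. When $m$ rankers are informative, the optimal dependence on $K$ becomes $K/(a+m)$, up to logarithms.

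**Categories and Subject Descriptors:** H.3.3 [Information Storage and Retrieval]: Information Search and Retrieval

**Keywords:** Online evaluation; dueling bandits; lower bounds

## 1. INTRODUCTION

A search engine can choose among $K$ rankers by interleaving two of them for each query and observing which one the user prefers. This task is formalized as the $K$-armed dueling bandit problem [17], and algorithms for it are judged by their cumulative regret.

Regret says little about how traffic is divided among the losing rankers. That division matters when each experiment has its own traffic allowance, or when a ranker has defects that clicks do not measure. In ordinary bandits the issue does not arise: UCB plays an arm with gap $\Delta_i$ only $O(\ln T/\Delta_i^2)$ times in expectation, however many other arms there are [3]. Does something similar hold for dueling bandits, or must a bad ranker reach more users as the pool grows?

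The question is suggested by mergeRUCB, due to Zoghi, Whiteson and de Rijke [18]. Because that algorithm visits small batches in turn, it shows each losing ranker only polylogarithmically often. Its analysis assumes that ties occur only among *uninformative* rankers, which beat nobody, and that these form at most a third of the pool. Saha and Gaillard [15] later obtained regret linear in $K$ without either assumption, so the limit on uninformative rankers appears to be an artifact. We show that it is what makes a small load possible.

Omitting confidence factors, our contributions are the following.

1. An algorithm that needs only a Condorcet winner and has regret $O(aK/\Delta^2)$ and load $O((K/a)/\Delta^2)$, for any $1\le a\le\sqrt K$. To our knowledge, earlier results at this generality give only load of order $K/\Delta^2$. A refinement reduces the regret to $\tilde O(a\sum_i1/\Delta_i)$ (cf. §4 and §5).
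2. An algorithm with regret near-linear in $K$ and load proportional to $K/m$, up to logarithms. Here $m$ is the number of informative rankers, which the algorithm does not know (cf. §4 and §5).
3. Matching lower bounds, and a description of all the ways in which the load can depend on the gap (cf. §6).

The paper is theoretical, and we report no experiments.

## 2. PROBLEM SETTING

There are $K\ge2$ rankers, denoted $1,\dots,K$. At each time-step $t$ the algorithm compares two rankers $i_t,j_t$, which may be equal. Ranker $i$ beats ranker $j$ with unknown probability $p_{ij}=1-p_{ji}$, independently of the past. We assume throughout that there is a *Condorcet winner* $w$, meaning that $\Delta_i:=p_{wi}-\frac12>0$ for all $i\ne w$. We write $\Delta=\min_{i\ne w}\Delta_i$, and $\Delta_{\min}\le\Delta$ for the smallest nonzero value of $|p_{ij}-\frac12|$.

The *regret* and the *load* of ranker $i$ are

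$$R_T=\sum_{t\le T}\frac{\Delta_{i_t}+\Delta_{j_t}}2,\qquad N_i(T)=\#\{t\le T: i\in\{i_t,j_t\}\}.$$

They satisfy $\frac12\sum_i\Delta_iN_i(T)\le R_T\le\sum_i\Delta_iN_i(T)$. The load of the algorithm is $N_T=\max_{i\ne w}N_i(T)$. The winner is exempt, since it should eventually receive all the traffic.

A ranker $i$ is *informative* if $p_{ij}>\frac12$ for some $j$, and $m\ge1$ denotes the number of informative rankers. The assumptions of [18] are then:

**A1.** If $i\ne j$ and $p_{ij}=\frac12$, then neither $i$ nor $j$ is informative.

**A2.** $m\ge2K/3$.

We use A1 only where stated, and we never use A2.

## 3. RELATED WORK

*RUCB* [19] and *RMED* [10] need only a Condorcet winner, but their regret bounds contain terms at least quadratic in $K$. *MergeRUCB* [18] and *MergeDTS* [12] remove these terms under A1 and A2. The analysis in [18] bounds the number of visits to each batch in each of $\lceil\log_2K\rceil$ stages. For constant batch size this gives load $O(\log K\cdot\ln(KT/\delta)/\Delta_{\min}^2)$, although load is not discussed there.

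*Versatile-DB* [15] has expected regret $O(\sum_{i\neq w}\ln T/\Delta_i)$ whenever a Condorcet winner exists. This implies expected load $O(K\ln T/\Delta^2)$ for each losing ranker, and Corollary 7 shows that the factor $K$ is real. The identification methods of Maiti et al. [13] and Saad et al. [14] control the total number of comparisons, which is likewise of order at least $K$. Wang and Ding [16] use knockout tournaments, assuming either that there are no ties or that a lower bound on $\Delta$ is known. Our lower bounds concern the remaining case.

The closest cost measure is the *fragile complexity* of Afshani et al. [1], which is the largest number of comparisons involving a single element. For noiseless comparisons in a total order, they show that the deterministic fragile complexity of finding the minimum is $\lceil\log_2K\rceil$. They also trade the comparisons of the minimum against those of the other elements. The polynomial barrier found here comes from ties and unknown margins, which that model does not have.

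Several of our tools are borrowed. Finding a candidate and then verifying it follows Karnin [8]. Knockouts whose precision varies by round appear in [5]. Our token game is a form of multiplicative-weights self-play [2, 6, 15], with scores that move by $\pm1$ as in [4]. Our lower bound uses a standard change of measure [9], and its product form resembles the regret frontier of Lattimore [11].

## 4. METHOD

Suppose that one ranker $c$ clearly beats $K-1$ rankers that appear to be tied. Only $c$ can eliminate them, and doing so gives it a load of order $K$. This is harmless if $c$ is the winner. However, one of the other rankers might beat $c$ heavily and the rest by a faint margin $\varepsilon$. Discovering that ranker through $c$ costs $c$ about $K$ comparisons. Discovering it without $c$ costs every ranker about $1/\varepsilon^2$.

A load bound of $C/\Delta^2$ permits the first route only if $K\lesssim C/\varepsilon^2$, and the second only if $1/\varepsilon^2\lesssim C$. Covering every $\varepsilon$ therefore requires $C^2\gtrsim K$. This also suggests the algorithm: select the candidate at a *finer* precision than the one used to check it.

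Our algorithms take a failure probability $\delta\in(0,1)$ and proceed in phases $k=1,2,\dots$, with

$$\gamma_k=2^{-k},\qquad \lambda_k=\ln(16K^2k^3/\delta).$$

We drop the subscript when the phase is clear. To *commit* to $c$ is to compare $c$ with itself forever. There are two subroutines.

A **duel at precision $\varepsilon$** compares two rankers $\lceil2\lambda/\varepsilon^2\rceil\le3\lambda/\varepsilon^2$ times. A ranker *wins* the duel, and its opponent *loses*, if it takes at least a fraction $\frac12+\frac\varepsilon2$ of these comparisons. If neither wins, the duel is drawn.

A **knockout on $S$** starts from $S_0=S$. While $|S_r|\ge2$, round $r$ pairs up the members of $S_r$, leaving out at most one, and each pair duels. The set $S_{r+1}$ consists of the winners and the ranker left out. The *champion* is the last remaining ranker, or an arbitrary member of $S$ if none remains. Since $|S_r|\le\lceil K/2^r\rceil$, there are at most $\lceil\log_2K\rceil$ rounds, and $|S_r|\le2K/2^r$ in each of them. There are fewer than $K$ duels in all.

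> **Algorithm 1: lateCheck$(a,\delta)$.** In each phase:
>
> 1. Run a knockout on all rankers, with precision $\theta_r=\gamma/\sqrt{1+a2^{-r/2}}$ in round $r$. Let $c$ be the champion.
> 2. Let $c$ duel the other rankers at precision $\gamma$, in decreasing order of the round in which they left the knockout. End the phase as soon as $c$ fails to win a duel.
> 3. If $c$ won all these duels, commit to $c$.

The order in Line 2 ensures that if $w$ left the knockout late, a false champion meets it early. This is why the later rounds can be less precise.

When many rankers are informative, the work of Line 2 can be shared among them. The next algorithm searches for such helpers until the search would cost each ranker more than the check itself.

> **Algorithm 2: sharedCheck$(\delta)$.** In each phase:
>
> 1. Run a knockout on all rankers at precision $\gamma$, with champion $c$. Let $U$ be the set of rankers other than $c$ that lost no duel in it. Set $V=\{c\}$.
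> 2. For $j=0,1,\dots$, as long as $2^j|V|\le K$, perform *probe $j$*. Draw a uniformly random set of $\min\{K,\lceil\lambda K/2^j\rceil\}$ rankers and pair them up, leaving out at most one. Let each pair duel at precision $\gamma2^{-j/2}$, and add the winners to $V$.
> 3. Give each member of $U$ an opponent in $V$, using no opponent more than $\lceil K/|V|\rceil$ times. Run these duels at precision $\gamma$. A ranker assigned to itself draws.
> 4. If every member of $U$ lost its duel, commit to $c$.

Neither algorithm discards rankers between phases. The third does, so that rankers with large gaps cause little regret. It uses a game in which successful rankers attract traffic, and it audits any ranker that attracts too much. Put $\ell=1+\ln K$.

> **Algorithm 3: prunedCheck$(a,\delta)$.** Initially $S$ contains all rankers. At the start of each phase, set $n=|S|$, $\theta=\gamma/\sqrt a$, $M=\lceil128\lambda\ell/\gamma\rceil$ and $\tau=\lfloor nM^2/(16\lambda)\rfloor$.
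>
> 1. Run a knockout on $S$ at precision $\theta$, with champion $c$.
> 2. For $j=1,\dots,k$, perform *sweep $j$*, in which $c$ duels every other member of $S$ at precision $2^{-j}$. Go to Line 3 as soon as $c$ loses a duel. If $c$ wins every duel of sweep $k$, commit to $c$.
> 3. Give each member of $S$ a stock of $2M$ tokens, and repeat the following $\tau$ times.
>    - Draw two of the $2nM$ tokens uniformly, with replacement. If their holders are distinct and both still in $S$, compare them once and move one token from the loser to the winner.
>    - Remove from $S$ any ranker left with $M$ tokens. Removed rankers keep their tokens.
>    - If $c$ lost no duel in Line 2, *audit* each $i\in S\setminus\{c\}$ that has just had its $\lceil\tau/a\rceil$-th comparison of this game: let $i$ duel $c$ at precision $\theta$, and remove $i$ if it loses.

## 5. PERFORMANCE GUARANTEES

Table 1 collects our notation. All constants hidden by $O(\cdot)$ are absolute.

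**Table 1: Notation.**

| Symbol | Meaning |
|---|---|
| $\Delta$, $\Delta_{\min}$ | Smallest gap of the winner; smallest nonzero gap of any pair |
| $m$ | Number of informative rankers |
| $N_T$ | Largest load of a ranker other than $w$ |
| $L$ | $\ln\big(K\log_2(2/\Delta)/\delta\big)$ |
| $L'$ | The same with $\Delta_{\min}$ in place of $\Delta$ |
| $\ell$ | $1+\ln K$ |

**THEOREM 1.** *Let $1\le a\le\sqrt K$. With probability at least $1-\delta$, lateCheck commits to $w$ and, for all $T$,*

$$R_T=O\!\left(\frac{aKL}{\Delta^2}\right),\qquad N_T=O\!\left(\frac Ka\cdot\frac{L}{\Delta^2}\right).$$

Taking $a=\sqrt K$ gives load $O(\sqrt K L/\Delta^2)$, with arbitrary ties and cycles among the losing rankers. If $\Delta$ were known, a single knockout at precision $\Delta$ would give load $O(\ell L/\Delta^2)$. The factor $\sqrt K$ is thus a cost of not knowing the gap.

**THEOREM 2.** *Assume A1. With probability at least $1-\delta$, sharedCheck commits to $w$ and, for all $T$,*

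$$R_T=O\!\left(\frac{K\ell L'^2}{\Delta_{\min}^2}\right),\qquad N_T=O\!\left(\frac Km\cdot\frac{\ell L'}{\Delta_{\min}^2}\right).$$

Under A2 this matches the load of mergeRUCB. It continues to hold for every smaller value of $m$.

**THEOREM 3.** *Let $1\le a\le\sqrt K$. With probability at least $1-\delta$, prunedCheck commits to $w$ and, for all $T$,*

$$R_T=O\!\left((a+\ell)\,\ell L\sum_{i\ne w}\frac1{\Delta_i}\right),\qquad N_T=O\!\left(\frac Ka\cdot\frac{\ell^2L}{\Delta^2}\right).$$

So, up to logarithms, the trade-off of Theorem 1 also holds when regret is measured against the rate of Versatile-DB.

The proofs rely on two lemmas.

**LEMMA 4.** *Given the past, a duel at precision $\varepsilon$ has the following properties, for both orderings $(i,j)$ of its rankers, with probability at least $1-2e^{-\lambda}$.*

- **(D1)** *If $i$ wins, then $p_{ij}>\frac12$.*
- **(D2)** *If $p_{ij}\ge\frac12+\varepsilon$, then $i$ wins.*

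**PROOF.** Both hold if the observed fraction differs from $p_{ij}$ by less than $\varepsilon/2$. By Hoeffding's inequality [7], this fails with probability at most $2e^{-\lambda}$. □

**LEMMA 5.** *Suppose that $w\in S$ when Line 3 of prunedCheck begins. With probability at least $1-2e^{-\lambda}$, either an audit removes $w$ or all of the following hold:*

1. *$w$ remains in $S$;*
2. *the set $S'$ left at the end satisfies $\sum_{i\in S'}\Delta_i\le n\gamma/4$;*
3. *the comparisons of the game, excluding audits, cause regret $O(n\lambda\ell^2/\gamma)$.*

The idea is that the stock of $w$ grows at a rate proportional to the regret, and it cannot grow by more than a factor $n$.

**PROOF.** Let $Z=2nM$ and $s=4\lambda$. We stop the process if $w$ is removed. Before a given repetition, let $z>M$ be the stock of $w$, let $x_i$ be the stock of $i$ divided by $Z$, and let $d=\sum_{i\in S}x_i\Delta_i$.

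Since $s\ge16$ and $M\ge64s$, the second derivative of $(1+y)^{-s}$ is at most $2s^2$ for $|y|\le1/M$. Hence $(1+y)^{-s}\le1-sy+s^2y^2$ in that range.

The repetition compares $w$ with $j\in S\setminus\{w\}$ with probability $2(z/Z)x_j$. In that case the new stock $z'$ equals $z\pm1$ with probability $\frac12\pm\Delta_j$. Audits move no tokens. Therefore

$$\mathbf E\left[(z'/z)^{-s}\right]\le1+\sum_{j\in S\setminus\{w\}}\frac{2zx_j}Z\left(-\frac{2s\Delta_j}z+\frac{s^2}{z^2}\right)\le\exp\left(-\frac{4sd}Z+\frac{s^2}{nM^2}\right).$$

Let $z_t$ be the stock of $w$ after $t$ repetitions, and let $D_t$ be the sum of $d$ over those repetitions. Then

$$\left(\frac{z_t}{2M}\right)^{-s}\exp\left(\frac{4sD_t}Z-\frac{s^2t}{nM^2}\right)$$

is a nonnegative supermartingale starting at 1. By Ville's inequality, it stays below $e^\lambda$ with probability at least $1-e^{-\lambda}$. Since $s^2\tau/(nM^2)\le\lambda$, on this event

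$$0\le\frac{4D_t}Z<\ln\frac{z_t}{2M}+\frac12\qquad\text{for all }t\le\tau.$$

In particular $z_t>2Me^{-1/2}>M$, so only an audit can remove $w$. If none does, claim 1 holds, and $z_\tau\le Z$ gives $D_\tau\le nM\ell/2$.

Every $i\in S'$ had $x_i>1/(2n)$ throughout the game. Using $\tau\ge nM^2/(32\lambda)$, we obtain claim 2:

$$\sum_{i\in S'}\Delta_i\le\frac{2nD_\tau}\tau\le\frac{32n\lambda\ell}M\le\frac{n\gamma}4.$$

The regret $r\in[0,1]$ of a repetition has conditional mean at most $d$. Since $e^r\le1+2r$, we have $\mathbf E[e^{r-2d}]\le1$ given the past. By Markov's inequality, with probability at least $1-e^{-\lambda}$ the total regret is at most $2D_\tau+\lambda=O(n\lambda\ell^2/\gamma)$. This is claim 3. □

**The good event.** Each algorithm runs at most $3kK^2$ duels in phase $k$. Besides Lemma 4, each proof below excludes events of conditional probability at most $2e^{-\lambda_k}$ per phase. The total failure probability is therefore at most

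$$\sum_k(6kK^2+2)e^{-\lambda_k}\le\sum_k\frac{\delta}{2k^2}<\delta .$$

From now on we assume that no failure occurs. Then $w$ never loses a duel, and it wins every duel it plays at precision at most $\Delta$.

Let $k^*=\lceil\log_2(1/\Delta)\rceil$, so that $\Delta/2<\gamma_{k^*}\le\Delta$. We will repeatedly use

$$\lambda_k=O(L)\ \text{ for }k\le k^*,\qquad\sum_{k\le k^*}\gamma_k^{-2}=O(\Delta^{-2}).\tag{1}$$

**PROOF OF THEOREM 1.** A champion other than $w$ cannot beat $w$, so the algorithm can commit only to $w$. In phase $k^*$ all precisions are at most $\Delta$, so it commits by then. A phase has fewer than $2K$ duels, each of at most $3\lambda(1+a)/\gamma^2$ comparisons. The regret bound follows from (1).

Now fix $i\ne w$. In the knockout, and as an opponent in Line 2, its load in one phase is at most

$$\frac{3\lambda}{\gamma^2}\Big(1+\sum_{r<\lceil\log_2K\rceil}(1+a2^{-r/2})\Big)=O\!\left(\frac{(a+\ell)\lambda}{\gamma^2}\right).$$

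Since $a+\ell=O(K/a)$, these contributions sum to $O(KL/(a\Delta^2))$.

It remains to count the load of $i$ as champion in Line 2. In a phase where $i$ is champion, $w$ left the knockout in some round $r$. By (D2), $\theta_r>\Delta$, and so $a2^{-r/2}<\gamma^2/\Delta^2$. Line 2 reaches $w$ within $|S_r|\le2K/2^r$ duels and goes no further. The load of $i$ in Line 2 is thus at most

$$\frac{6K\lambda}{2^r\gamma^2}\le6K\lambda\min\left\{\frac1{\gamma^2},\ \frac{\gamma^2}{a^2\Delta^4}\right\}.$$

Use the first term for phases with $\gamma^2\ge a\Delta^2$ and the second for the others. Each gives a geometric series with terms at most $1/(a\Delta^2)$. The total is again $O(KL/(a\Delta^2))$. □

**PROOF OF THEOREM 2.** When the algorithm commits, every ranker other than $c$ has lost a duel, so $c=w$.

By (D1), the winner of any duel is informative. By A1 and (D2), a duel at precision at most $\Delta_{\min}$ is never drawn if it involves an informative ranker. Consider a phase with $\gamma\le\Delta_{\min}$. Then $c=w$, and every other informative ranker leaves the knockout by losing. So $U$ contains only uninformative rankers, and $V$ only informative ones. Every member of $U$ therefore loses in Line 3, and the algorithm commits. Hence (1) applies with $\Delta_{\min}$ and $L'$.

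Probe $j$ has at most $\lambda K/2^j$ duels, each of at most $3\lambda2^j/\gamma^2$ comparisons. There are $O(\ell)$ probes, so a phase has $O(K\ell\lambda^2/\gamma^2)$ comparisons. This gives the regret bound.

For the load, the knockouts contribute $O(\ell L'/\Delta_{\min}^2)$ in total. Fix a phase, and let $J$ be its last probe. The loop ended with $K/|V|<2^{J+1}$. Thus Lines 2 and 3 give each ranker load $O(2^J\lambda/\gamma^2)$.

Let $h\ge0$ be the least integer with $\gamma2^{-h/2}\le\Delta_{\min}$. Since $\gamma>\Delta_{\min}/2$, we have $2^h/\gamma^2\le4/\Delta_{\min}^2$. We claim that

$$2^J\le2^{h+3}K/m.\tag{2}$$

This is clear if $J\le h$. It is also clear if $m\le2^{h+3}$, because $2^J\le K$. Otherwise, let $q$ be the number of informative rankers drawn in probe $h$. Either $q=m$, or $q$ is hypergeometric with mean $\mu\ge\lambda m/2^h>8\lambda$. The Chernoff bound, which holds for sampling without replacement [7, Theorem 4], gives $\Pr(q<\mu/2)\le e^{-\mu/8}\le e^{-\lambda}$. We exclude this event, so that $q\ge m/2^{h+1}>4$.

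At least $(q-1)/2\ge m/2^{h+3}$ duels of probe $h$ then involve an informative ranker, and they have distinct winners. Hence $|V|\ge m/2^{h+3}$ when probe $J$ begins, and the loop condition gives (2).

The load from Lines 2 and 3 in one phase is therefore

$$O\!\left(K\lambda\min\left\{\frac1{\gamma^2},\frac1{m\Delta_{\min}^2}\right\}\right).$$

Phases with $\gamma^2\ge m\Delta_{\min}^2$ give a geometric series, and there are $O(\ell)$ other phases. This proves the load bound. □

**PROOF OF THEOREM 3.** By (D1), no audit removes $w$, so by Lemma 5, $w$ always belongs to $S$. As in Theorem 1, the algorithm commits to $w$ by phase $k^*$.

Each ranker is audited at most once per phase, and the game has at most $\tau$ comparisons. A phase therefore has at most $\min\{n,2a\}$ audits. Also, $\tau=O(K\lambda\ell^2/\gamma^2)$.

Call a ranker's load in the knockout, and as the opponent of $c$ in sweeps and audits, its *basic load*. This is $O(a\ell\lambda/\gamma^2)$ per phase.

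*Load.* Suppose first that $\theta\le\Delta$. Then $c=w$, so audits take place and every audited ranker is removed. A ranker other than $w$ has at most its basic load plus $\lceil\tau/a\rceil$. Since $a\le K/a$, this is $O((K/a)\ell^2\lambda/\gamma^2)$, and (1) bounds the sum over such phases.

Suppose next that $\theta>\Delta$, that is, $\gamma^2>a\Delta^2$. The sweeps have $O(K\lambda/\gamma^2)$ comparisons. The audits have at most $6a^2\lambda/\gamma^2\le6K\lambda/\gamma^2$. So every ranker, including $c$, has load $O(K\ell^2\lambda/\gamma^2)$. Over these phases the sum is $O(K\ell^2L/(a\Delta^2))$.

*Regret.* Let $n_k$ be the size of $S$ at the start of phase $k$, and let $G_k$ be the sum of its gaps. Put $u_k=n_k/\gamma_k$. The regret of phase $k$ has four parts.

- The basic loads contribute $O(a\ell\lambda G_k/\gamma_k^2)$.
- Sweep $j$ begins only if $\Delta_c<2^{1-j}$. This is trivial for $j=1$, and otherwise $w$ would have beaten $c$ in sweep $j-1$. The load of $c$ in sweeps thus contributes at most $\sum_{j\le k}2^{1-j}\cdot3n_k\lambda4^j=O(\lambda u_k)$.
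- Likewise, audits occur only if $\Delta_c<\gamma_k$. The load of $c$ in audits contributes $O(a\lambda u_k)$.
- The game contributes $O(\ell^2\lambda u_k)$, by Lemma 5.

Lemma 5 gives $G_{k+1}\le n_k\gamma_k/4$, so $G_{k+1}/\gamma_{k+1}^2\le u_k$. Also $G_1/\gamma_1^2\le2K=u_1$. The total regret is therefore $O\big((a+\ell)\ell L\sum_ku_k\big)$.

Let $q_k=\#\{i\ne w:\Delta_i\le\gamma_k\}$, which is at least 1 for $k<k^*$. At most $G_{k+1}/\gamma_k\le n_k/4$ survivors of phase $k$ have gap above $\gamma_k$. Hence $n_{k+1}\le2q_k+n_k/4$, that is, $u_{k+1}\le4q_k/\gamma_k+u_k/2$. Summing over the phases,

$$\sum_ku_k\le4K+8\sum_k\frac{q_k}{\gamma_k}\le4K+16\sum_{i\ne w}\frac1{\Delta_i}=O\Big(\sum_{i\ne w}\frac1{\Delta_i}\Big).\qquad\square$$

## 6. LOWER BOUNDS

In this section $K\ge4$, $1\le m\le K/2$, $\delta\le\frac18$ and $\Lambda=\ln(1/\delta)$. Let $\mathcal P_m$ be the set of preference matrices that have a Condorcet winner, satisfy A1, have at least $m$ informative rankers, contain no preference cycle, and have $\Delta_{\min}\ge1/(56\sqrt K)$. Algorithms may be randomized, may know $m$ and $T$, and need never commit.

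**THEOREM 6.** *Let $T\ge2^{12}K^2\Lambda$. In each case below, suppose that an algorithm meets the stated guarantee with probability at least $1-\delta$ on every matrix in $\mathcal P_m$.*

**(i)** *If $N_T\le C\Lambda/\Delta_{\min}^2$, then $C\ge\frac1{144}\min\{\sqrt K,\,K/m\}$.*

**(ii)** *If $N_T\le C\Lambda/\Delta_{\min}^2$ and $R_T\le aK\Lambda/\Delta_{\min}^2$, where $1\le a\le K$, then $C\ge2^{-14}K/(a+m)$.*

**(iii)** *If $m=1$ and $N_i(T)\le C\Lambda/\Delta_i^2$ for all $i\ne w$, then $C\ge K/72$.*

When $\delta\le1/K$, we have $L=O(\Lambda)$ on $\mathcal P_1$. Theorem 1 is then optimal up to constant factors for every $a$.

For general $m$, Theorems 1, 2 and 6 show that the best load factor is $K/(\min\{a,\sqrt K\}+m)$, up to logarithms. In particular, a polylogarithmic load can be guaranteed only if $m\ge K/\mathrm{polylog}\,K$, so A2 cannot be weakened much. Part (iii) explains why our bounds involve $\Delta$: a bound in terms of each ranker's own gap, as for UCB, must lose a full factor $K$.

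The next statement applies to Versatile-DB and to any other algorithm with expected regret $O(K\ln T)$ on constant gaps.

**COROLLARY 7.** *Let $b\ge1$ and $T>65bK\ln T$, with $T\geq 3$. Suppose that an algorithm has $\mathbf ER_T\le bK\ln T$ whenever $\Delta=\frac14$. Then there is a matrix with $\Delta=(768\,b\ln T)^{-1/2}$ on which a ranker with gap $\frac14$ has load above $K/4$ with probability above $\frac18$.*

On the same matrix, lateCheck with $a=\sqrt K$ and $\delta=1/T$ has load $O(b\sqrt K\ln^2T)$.

One might hope to avoid the barrier with a bound that is not proportional to $1/\Delta^2$. Our last theorem describes all the possibilities: the load, viewed as a function of $x=1/\Delta^2$ and applied twice, must reach $Kx$.

**THEOREM 8.** *Let $f:[4,\infty)\to(0,\infty)$ be nondecreasing.*

**(i)** *If $f(x)\ge x$ and $f(f(x))\ge Kx$ for all $x$, then there is an algorithm that, on every matrix with a Condorcet winner, has $\sup_TN_T=O(f(\Delta^{-2})\,\ell L)$ with probability at least $1-\delta$.*

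**(ii)** *If an algorithm has $\sup_TN_T\le f(\Delta^{-2})\Lambda$ with probability at least $1-\delta$ on every such matrix, then $F=72f$ satisfies $F(x)\ge x$ and $F(F(x))\ge Kx$ for all $x\ge16$.*

For example, a load that is free of $K$ at one gap forces a factor $K$ at a gap that is smaller only by a constant factor.

All three results use one family of matrices. Fix $0<\varepsilon\le g\le\frac14$, and let $U=\{m+1,\dots,K\}$.

- In $\mathbf P^0$, we have $p_{ij}=\frac12+g$ whenever $i\le m$ and $i<j$, and the members of $U$ are tied. The winner is ranker 1, and $\Delta=\Delta_{\min}=g$.
- For $u\in U$, the matrix $\mathbf P^u$ differs from $\mathbf P^0$ only in pairs containing $u$. We set $p_{ui}=\frac12+g$ for $i\le m$, and $p_{uj}=\frac12+\varepsilon$ for $j\in U\setminus\{u\}$. The winner is $u$, ranker 1 has gap $g$, and $\Delta=\Delta_{\min}=\varepsilon$.

These matrices satisfy A1, have no cycles, and have at least $m$ informative rankers.

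**LEMMA 9.** *Let $X,Y,W\ge0$ and $T>X+Y+W$. Suppose that an algorithm satisfies each of the following with probability at least $1-\delta$:*

- *under $\mathbf P^0$, both $\sum_{i\in U}N_i(T)\le X$ and $\sum_{i=2}^mN_i(T)\le Y$;*
- *under each $\mathbf P^u$, $N_1(T)\le W$.*

*Then*

$$\frac{K\Lambda}4\le9g^2(Y+W)+3\varepsilon^2X.\tag{3}$$

The proof uses the following known inequality, in which $\mathrm{kl}$ denotes the relative entropy of two Bernoulli distributions.

**LEMMA 10** (Lemma 1 in [9], with pairs as arms). *Let $\sigma$ be a bounded stopping time, and let $n_{ij}$ count the comparisons of $\{i,j\}$ up to time $\sigma$. Let $E$ be an event determined by the algorithm's internal randomness and the first $\sigma$ outcomes. For preference matrices $\mathbf P,\mathbf Q$ with entries in $(0,1)$,*

$$\sum_{i<j}\mathbf E_{\mathbf P}[n_{ij}]\,\mathrm{kl}(p_{ij},q_{ij})\ge\mathrm{kl}\big(\Pr\nolimits_{\mathbf P}(E),\Pr\nolimits_{\mathbf Q}(E)\big).$$

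**PROOF OF LEMMA 9.** Regard $X$, $Y$ and $W$ as budgets for the three counts in the statement. Every comparison increases at least one count, so some budget is exceeded by time $T$. Stop just before the first comparison that would exceed a budget. Let $E$ be the event that this comparison would exceed $W$.

Under $\mathbf P^0$, with probability at least $1-\delta$ neither $X$ nor $Y$ is exceeded by time $T$, and then $E$ occurs. Under $\mathbf P^u$, the event $E$ implies $N_1(T)>W$, so it has probability at most $\delta$.

In our parameter ranges,

$$\mathrm{kl}(1-\delta,\delta)\ge\tfrac12\Lambda,\qquad\mathrm{kl}(\tfrac12-g,\tfrac12+g)\le9g^2,\qquad\mathrm{kl}(\tfrac12,\tfrac12+\varepsilon)\le3\varepsilon^2.$$

For each $u\in U$, Lemma 10 therefore gives

$$\frac\Lambda2\le9g^2\,\mathbf E_{\mathbf P^0}\sum_{i\le m}n_{ui}+3\varepsilon^2\,\mathbf E_{\mathbf P^0}\sum_{j\in U\setminus\{u\}}n_{uj}.$$

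Sum this over the at least $K/2$ members of $U$. No budget has been exceeded at the stopping time, so the first double sum is at most $Y+W$ and the second is at most $X$. □

**PROOF OF THEOREM 6.** We may assume $C\le K$. Take $g=\frac14$. All choices below have $16\le\varepsilon^{-2}\le3072K$, so the matrices belong to $\mathcal P_m$. They also have $X+Y+W\le(128+8+3072)K^2\Lambda<T$.

(i) Take $\varepsilon^{-2}=16+384C$, $X=16KC\Lambda$, $Y=16(m-1)C\Lambda$ and $W=C\Lambda/\varepsilon^2$. Then $3\varepsilon^2X\le K\Lambda/8$, and (3) gives

$$K/8\le9mC+216C^2.$$

One of the two terms is at least $K/16$. Hence $C\ge K/(144m)$ or $C\ge\sqrt K/59$.

(ii) Under $\mathbf P^0$ we have $\sum_{i\in U}N_i(T)\le8R_T$, so we can take $X=128aK\Lambda$. Take $\varepsilon^{-2}=3072a$, with $Y$ and $W$ given by the same formulas as in (i). Again $3\varepsilon^2X\le K\Lambda/8$, and (3) gives

$$K/8\le9(m-1)C+1728aC\le1728(a+m)C.$$

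(iii) Take $\varepsilon$ and $X$ as in (i), and $Y=0$. Ranker 1 has gap $\frac14$ in $\mathbf P^u$, so we can take $W=16C\Lambda$. Then (3) gives $K/8\le9C$. □

**PROOF OF COROLLARY 7.** Take $m=1$, $g=\frac14$, $\delta=\frac18$ and $\varepsilon^{-2}=768\,b\ln T$. By Markov's inequality, the first hypothesis of Lemma 9 holds with $X=64bK\ln T$ and $Y=0$. If the second held with $W=K/4$, then (3) would give $\frac14\ln8\le\frac9{64}+\frac14$, which is false. So the second hypothesis fails for some $\mathbf P^u$. □

**PROOF OF THEOREM 8.** (i) Let $j(k)$ be the least integer $j$ with $4^j\ge\min\{4^k,f(4^k)/K\}$. This function is nondecreasing, and it satisfies $j(k)\le k$ and $K4^{j(k)}<4f(4^k)$.

In phase $k$, run a knockout on all rankers at precision $\gamma_k$. If $j(k)\ge1$ and this value has not occurred before, let the champion duel every other ranker at precision $2^{-j(k)}$, and commit if it wins all these duels. On the good event of §5, the algorithm can commit only to $w$.

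Let $x=\Delta^{-2}$. In the first phase with $4^{j(k)}\ge x$, the check is run and both precisions are at most $\Delta$, so the algorithm commits. This has happened by the first phase with $4^k\ge\min\{f(x),Kx\}$, since then $4^k\ge x$ and $f(4^k)\ge Kx$. Thus every phase that is run has $4^k<4\min\{f(x),Kx\}$, and so $\lambda_k=O(L)$. The load of a ranker in the knockouts, and as the champion's opponent, sums to $O(f(x)\ell L)$.

A ranker other than $w$ is champion only when $4^k<x$. Its check then has at most $3K\lambda4^{j(k)}<12\lambda f(x)$ comparisons. The checks use distinct values of $j(k)$, so these contributions sum to $O(f(x)L)$.

(ii) Apply Lemma 9 with $m=1$, $g=x^{-1/2}$, $X=Kf(x)\Lambda$, $Y=0$, $W=f(\varepsilon^{-2})\Lambda$ and $T$ large. For every $\varepsilon\le g$ this gives

$$\frac K4\le\frac{9f(\varepsilon^{-2})}x+3\varepsilon^2Kf(x).$$

Setting $\varepsilon=g$ shows that $24f(x)\ge x$. We may therefore set $\varepsilon^{-2}=24f(x)$, which gives $72f(24f(x))\ge Kx$. Since $f$ is nondecreasing, $F(F(x))\ge Kx$. □

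## 7. CONCLUSION

We asked how often a single suboptimal ranker must be shown during online evaluation. With only a Condorcet winner and an unknown gap, the optimal load grows as $\sqrt K$, and it grows as $K$ if the regret is to remain linear in $K$. Informative rankers reduce the load because they can share the work of eliminating the others. MergeRUCB's limit on uninformative rankers is thus close to necessary for its small per-ranker cost, even though it is not needed for low regret.

Two questions remain open. Theorems 2, 3 and 8 match the lower bounds only up to logarithmic factors, and we do not know which of these factors are needed. Also, our hard matrices have no cycles but violate strong stochastic transitivity, and we have not determined the optimal load under that stronger assumption.
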